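# Noise Independent Stochastic Stability in Supermodular Games with Scale-Free Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equilibrium selected by stochastic stability usually depends on how the noise is modeled. We show that in fictitious play this dependence is governed by the way players forget. Players respond to a weighted average of past play, and we let their memory grow long while the noise stays fixed. Suppose that memory is scale free, as it is when an observation of age $k$ has weight proportional to $1/k$ up to a distant horizon. Then every generic finite supermodular game with linearly ordered actions has one equilibrium that is selected under every sufficiently small noise process whose probabilities are bounded away from zero. The noise may be asymmetric, correlated and history dependent. The equilibrium is computed from Harsanyi's linear tracing games, and in 2×2 coordination games it is the risk dominant one. Among long memories with nonincreasing weights, the scale-free property is also necessary for this conclusion. We also obtain a unique long run outcome in generic supermodular games under fixed full-support payoff shocks of any size, and a sufficient condition for noise independence in arbitrary finite games.

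## 1. INTRODUCTION

A game with several strict equilibria offers several conventions, and learning can settle on any of them. Kandori, Mailath, and Rob (1993) and Young (1993) showed that occasional mistakes can single out one convention in the long run. Bergin and Lipman (1996) then showed that the answer is built into the mistakes: if their rates may vary with the state, any convention can be selected. Relative probabilities of rare mistakes are hard to observe, so one would like a prediction that does not depend on them.

Williams (2018) studies a different limit. In his model of stochastic fictitious play the payoff shocks are fixed, players discount old observations exponentially, and the discount rate goes to zero. He finds risk dominance in symmetric 2×2 games. In other games the selection comes from control problems that involve the shock distribution and are solved numerically. In that model it is memory that produces selection, which suggests asking whether some way of forgetting makes the noise irrelevant.

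This paper answers that question for supermodular games. Let $N(t)$ be the number of recent periods that carry a fraction $t$ of the total weight in beliefs. We call memory *scale free* if $N(t')/N(t)$ diverges as memory lengthens, whenever $1/2\le t<t'<1$. Hyperbolic weights have this property, while exponential weights and moving windows do not. For nonincreasing weights that satisfy a law of large numbers condition (Assumption 2.1), we prove four results. In the first three, the games are finite and supermodular with linearly ordered actions.

1. With scale-free memory, a generic game has a single equilibrium that is selected by every sufficiently accurate choice rule with probabilities bounded away from zero (Theorem 5.1). We call it the *tracing dominant* equilibrium. It is determined by best replies alone.
2. If memory is not scale free, noise independence already fails in a generic 2×2 coordination game. With exponential discounting it fails in every 2×2 coordination game (Theorem 5.2).
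3. With scale-free memory and fixed payoff shocks that have a positive density, however large they are, beliefs in a generic game concentrate at one quantal response equilibrium. When there are finitely many of these, the same static rule identifies it (Theorem 5.3).
4. With scale-free memory, an iterated strictly 1/2-dominant equilibrium of any finite game is selected by every sufficiently accurate rule with probabilities bounded away from zero (Theorem 5.4).

The idea is as follows. Suppose that play has long been at $x$ and then spends $N(t)$ periods at $y$. Beliefs are now about $ty+(1-t)x$, which is the belief at stage $t$ of the linear tracing procedure of Harsanyi (1975) with prior $x$. If $t$ is the first stage at which something other than $x$ can sustain itself, an escape from $x$ takes on the order of $N(t)$ mistakes. The noise determines how unlikely each mistake is, so it changes the log probability of escape by a bounded factor. With scale-free memory, escapes that need different values of $t$ differ by an unbounded factor.

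Two things are needed to turn this into a theorem. First, under fixed noise mistakes have positive frequency, and players react to them on many time scales at once. We have no limiting differential equation or large deviation principle to use, so we prove a direct escape bound that is uniform over noise processes. Second, pairwise comparisons of equilibria need not produce a winner. We instead construct nested sets of profiles, each harder to leave than to reach, that shrink to a point.

Several earlier papers address the Bergin–Lipman critique. Blume (2003) and van Damme and Weibull (2002) identify classes of mistakes that preserve risk dominance, and Peski (2010) gives dominance conditions that work for classes of dynamics. Closest in spirit is Lee, Szeidl, and Valentinyi (2003). They show that in symmetric 2×2 games on large lattices, contagion selects the risk dominant equilibrium despite state-dependent mutations. Their argument also rests on a diverging ratio of mistake counts. Here the divergence comes from individual memory, and the result covers asymmetric games with any number of players and actions, with no dominance hypothesis. Selection results for particular noise models include Kandori and Rob (1995), Staudigl (2012), and Sandholm and Staudigl (2016). Global games also select an essentially unique equilibrium in supermodular games, but Frankel, Morris, and Pauzner (2003) show that it can depend on the noise.

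Stochastic fictitious play is due to Fudenberg and Kreps (1993). Benaïm and Hirsch (1999) and Hofbauer and Sandholm (2002) study its convergence, and that of related algorithms, under monotonicity. Aurell and Karreskog (2020) study a sampling dynamic with exponential weights. Our comparison of entry and exit follows the logic of the radius–coradius theorem of Ellison (2000), and our nested sets are analogous to the cycles of Freidlin and Wentzell (1998).

Section 2 presents the model, and Section 3 defines tracing dominance. Section 4 develops the long run results for general monotone learning algorithms, and Section 5 applies them to games. Section 6 concludes. The main probabilistic estimate is proved in Appendix A.

## 2. FICTITIOUS PLAY WITH WEIGHTED MEMORY

There are finitely many players. Player $i$ has actions $S_i=\{0,\dots,m_i\}$ and a payoff function $u_i$ on $S=\prod_iS_i$. We identify a profile with the point mass on it. The game is played at dates $\tau=0,1,\dots$, after an arbitrary initial history $(s_\tau)_{\tau<0}$. The belief at date $\tau$ is

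$$\mu_\tau=\sum_{k\ge1}w(k)\,s_{\tau-k}.$$

Each player evaluates his actions against the marginal of $\mu_\tau$ on his opponents' joint actions. With two players and exponential weights these are the beliefs in Williams (2018).

We consider a sequence of weights $w_n$, and usually suppress the index $n$. Define

$$W(k)=\sum_{j\le k}w(j),\qquad N(t)=\min\{k:W(k)\ge t\},\qquad \|w\|^2=\sum_kw(k)^2 .$$

The following assumption says that memory becomes long. It is maintained throughout.

**Assumption 2.1.** *Each $w_n$ is nonnegative, nonincreasing, and sums to one. For every $t\in(0,1)$, $\|w_n\|^2\log(1+N_n(t))\to0$ as $n\to\infty$.*

In particular $w(1)\to0$. The Cauchy–Schwarz inequality gives $N(t)\ge t^2/\|w\|^2$, so for all $t,t'\in(0,1)$,

$$N(t)\to\infty\quad\text{and}\quad\log N(t')=o(N(t)).\tag{1}$$

**Definition 2.1.** Memory is *scale free* if $N_n(t')/N_n(t)\to\infty$ whenever $1/2\le t<t'<1$.

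The following four families satisfy Assumption 2.1.

| Memory | $w_n(k)$ proportional to | $N_n(t)$ | Scale free |
|---|---|---|---|
| Hyperbolic | $1/k$ for $k\le n$ | $n^{t+o(1)}$ | yes |
| Power law | $k^{-1-1/n}$ | $(1-t)^{-n+o(n)}$ | yes |
| Exponential | $(1-1/n)^k$ | $\sim n\log\frac1{1-t}$ | no |
| Moving window | $1$ for $k\le n$ | $\sim nt$ | no |

Power laws are a standard description of human forgetting (Wixted and Ebbesen, 1991), although our two scale-free examples require an exponent at or near one.

We place few restrictions on choice. Let $\mathcal F_\tau$ be the information available just before date $\tau$. An *$\eta$-best reply* is an action whose expected payoff is within $\eta$ of the maximum.

**Definition 2.2.** An *$\eta$-accurate rule* specifies a process of play for each $n$ such that, for some $\kappa>0$ and all $n$ and $\tau\ge0$, conditionally on $\mathcal F_\tau$:

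(i) with probability at least $1-\eta$, every player chooses an $\eta$-best reply to $\mu_\tau$;

(ii) every profile has probability at least $\kappa$.

Mistakes may depend on the player, the action, the date and the whole history, and they may be correlated. The constant $\kappa$ may be arbitrarily small relative to $\eta$. In *stochastic fictitious play*, players maximize expected payoffs plus shocks that are i.i.d. over time. This is an $\eta$-accurate rule when the shocks have a positive density and are sufficiently concentrated near zero.

**Definition 2.3.** An $\eta$-accurate rule *selects* $s^*$ if

$$\limsup_{n\to\infty}\ \limsup_{\tau\to\infty}P(s_\tau\ne s^*)\le\eta .$$

The profile $s^*$ is *noise independent* if, for all sufficiently small $\eta>0$, every $\eta$-accurate rule selects it.

Thus a selected profile is played except for the trembles that the rule allows. More generally, we say that events $A_\tau$ hold *in the long run* if $\lim_n\liminf_\tau P(A_\tau)=1$.

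## 3. STABILITY AND TRACING DOMINANCE

### 3.1. Floors, Ceilings, and Traps

Vectors are ordered coordinatewise, and a scalar added to or compared with a vector applies to every coordinate. We use Tarski's (1955) theorem in the following form, together with its order dual. If $\Phi$ is a nondecreasing self-map of $[0,1]^d$ and $\Phi(a)\ge a$, then $\Phi$ has a least fixed point above $a$, and this point lies below every $b\ge a$ with $\Phi(b)\le b$. In particular, $\Phi$ has least and greatest fixed points, and they increase with $\Phi$.

Let $G:\mathbb R^d\to[0,1]^d$ be nondecreasing and Borel measurable. We call such a map a *response map*. For $t\in[0,1]$ and $x\in[0,1]^d$, let $T_t^-(x)$ and $T_t^+(x)$ be the least and greatest solutions of

$$y=G\big(ty+(1-t)x\big).\tag{2}$$

Both are nondecreasing in $x$. If $G(x)=x$, then $T_t^-(x)\le x\le T^+_t(x)$.

**Definition 3.1.** A *$t$-floor* is a fixed point of $T_t^-$, and a *$t$-ceiling* is a fixed point of $T_t^+$. A *$t$-trap* is an order interval $[z,h]$, where $z$ is a $t$-floor, $h$ is a $t$-ceiling, and $z\le h$. It is *minimal* if it contains no other $t$-trap. A point is *tracing dominant* if it lies in a minimal $t$-trap for every $t\in[1/2,1]$.

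Floors and ceilings are fixed points of $G$. If a fraction $1-t$ of memory lies in a $t$-trap, then all behavior that can sustain itself in the remaining fraction lies there too.

**Lemma 3.1.**

*(a) A $t$-trap is a $t'$-trap for every $t'<t$. Every $t$-trap contains a minimal $t$-trap.*

*(b) If $[z,h]$ is a minimal $t$-trap, every $t$-ceiling above $z$ is above $h$, and every $t$-floor below $h$ is below $z$.*

*(c) A minimal $1/2$-trap is a single point. Hence a tracing dominant point is a fixed point of $G$.*

*(d) For any finite set of levels $t$, some point lies in a minimal $t$-trap at each of them. If $G$ has finitely many fixed points, a tracing dominant point exists.*

*Proof.* (a) Let $z$ be a $t$-floor and put $y=T_{t'}^-(z)\le z$. Then $G(ty+(1-t)z)\le G(t'y+(1-t')z)=y$. Hence $z=T_t^-(z)\le y$, and $z$ is a $t'$-floor. The argument for ceilings is symmetric.

Given a $t$-trap $[z,h]$, let $h'$ be the least $t$-ceiling above $z$, and let $z'$ be the greatest $t$-floor below $h'$. Then $z\le z'\le h'\le h$. Any $t$-trap inside $[z',h']$ has its ceiling above $z$ and its floor below $h'$, so it equals $[z',h']$.

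(b) The least $t$-ceiling above $z$ is below $h$, and equals $h$ by minimality. The argument for floors is symmetric.

(c) Drop the subscript $1/2$, and let $[z,h]$ be a minimal trap. Put $b=T^+(z)\in[z,h]$ and $y=T^-(b)$. Since $y\ge T^-(z)=z$,

$$y=G\Big(\frac{y+b}2\Big)\ge G\Big(\frac{z+b}2\Big)=b .$$

So $T^-$ maps $[b,h]$ into itself, and there is a floor in $[b,h]$. By (b) this floor is below $z$. Hence $b=z$, which means that $z$ is a ceiling. By (b) again, $h=z$.

(d) The only $1$-trap is the interval between the extreme fixed points of $G$. Start there, pass through the given levels in decreasing order, and use (a) to choose nested minimal traps. Any point of the last trap will do. If $G$ has finitely many fixed points, the collection of all $t$-traps takes finitely many values as $t$ varies over $[1/2,1]$. It then suffices to use one level for each value. ∎

Part (c) explains why only levels of at least $1/2$ appear in Definition 2.1. It is a counterpart of the bound of $1/2$ on contagion thresholds in Morris (2000).

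### 3.2. Supermodular Games

A game is *supermodular* if each increment $\Delta_{i,k}(s)=u_i(k,s_{-i})-u_i(k-1,s_{-i})$ is nondecreasing in $s_{-i}$.

We represent a distribution $\mu$ on $S$ by the vector $\theta=(\mu(U))_U\in[0,1]^d$, where $U$ ranges over the nonempty proper increasing subsets of $S$. The coordinatewise order is then stochastic dominance. Pure profiles are vectors of zeros and ones and keep their usual order. The lowest profile is the vector $0$ and the highest is the vector $1$.

Each $\Delta_{i,k}$ is a constant plus a nonnegative combination of indicators of the sets $U$. Its expectation therefore extends to a nondecreasing affine function of $\theta\in\mathbb R^d$. Let $\Lambda>0$ be a common Lipschitz constant of these functions in the maximum norm.

To describe genericity, define the tilted game $u^r$ by $u_i^r(s)=u_i(s)+rs_i$. Let $B_r(\theta)$ be the profile in which each player $i$ takes the largest maximizer $k$ of $\sum_{l=1}^k(\Delta_{i,l}(\theta)+r)$. Raising all increments cannot lower the largest maximizer. So $B_r$ is a response map, and

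$$B_r(\theta+c)\le B_{r'}(\theta)\qquad\text{if }c\ge0\text{ and }r'-r\ge\Lambda c.\tag{3}$$

Moreover, if $s$ is a profile of $\eta$-best replies to $\theta$ in the game $u$, then

$$B_{-r}(\theta+c)\le s\le B_r(\theta-c)\qquad\text{if }c\ge0\text{ and }r>\eta+\Lambda c.\tag{4}$$

Indeed, if player $i$'s action in $B_{-r}(\theta+c)$ exceeded $s_i$, switching to it would gain at least $r-\Lambda c>\eta$ against $\theta$. The other inequality is symmetric.

For $G=B_0$, the solutions of (2) are the pure equilibria, with ties broken upward, of the game with payoffs

$$t\,u_i(s)+(1-t)\,u_i(s_i,x_{-i}).$$

This is the game at stage $t$ of the linear tracing procedure with prior $x$. By Lemma 3.1, each $B_r$ has a tracing dominant point, and any such point is a pure Nash equilibrium of $u^r$.

**Definition 3.2.** A supermodular game is *regular* if one profile is the unique tracing dominant point of $B_r$ for all $r$ near zero. This profile is the game's *tracing dominant equilibrium*.

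Theorem 5.1 shows that all but finitely many tilts of any supermodular game are regular.

### 3.3. Examples

**Example 3.1.** In a 2×2 coordination game, player $i$'s gain from action 1 over action 0 is a positive multiple of $p_j-q_i$. Here $p_j$ is the probability that the opponent plays 1, and $q_i\in(0,1)$.

The profile $(0,0)$ is always a floor, and it is a $t$-ceiling exactly when $t<\max_iq_i$. The profile $(1,1)$ is always a ceiling, and it is a $t$-floor exactly when $t\le1-\min_iq_i$.

Suppose that $q_1+q_2<1$. Then $\{(1,1)\}$ is a trap whenever $\{(0,0)\}$ is, and it is the only minimal trap at $t=1-\min_iq_i>1/2$. So $(1,1)$ is the unique tracing dominant point. The case $q_1+q_2>1$ similarly gives $(0,0)$. Small tilts preserve these inequalities. Hence the game is regular when $q_1+q_2\neq1$, and its tracing dominant equilibrium is the risk dominant equilibrium of Harsanyi and Selten (1988).

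**Example 3.2.** Consider the symmetric supermodular game in which the row player's payoffs are:

| | 0 | 1 | 2 |
|---|---|---|---|
| **0** | 0 | 0 | 0 |
| **1** | −3 | 1 | 9 |
| **2** | −9 | 0 | 11 |

The pure equilibria are the three diagonal profiles. The lowest is a $t$-ceiling for $t<3/4$, and the highest is a $t$-floor for $t\le2/3$. The middle one is neither a floor nor a ceiling for $t\ge1/2$. These thresholds move continuously under small tilts, so the game is regular and its tracing dominant equilibrium is $(0,0)$. The equilibrium $(2,2)$ risk dominates both others in the pairwise 2×2 comparisons, but it can be left relatively cheaply through action 1.

## 4. ESCAPE AND STOCHASTIC STABILITY

In this section we work with a general learning algorithm. For each $n$, let $X_\tau$ be bounded $\mathcal F_{\tau+1}$-measurable vectors, with an arbitrary initial history, and put

$$\theta_\tau=\sum_{k\ge1}w(k)X_{\tau-k}.$$

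### 4.1. Comparing Entry and Escape

Fix a response map $G$ and a margin $c>0$, and write $g_\tau=G(\theta_\tau+c)$. Suppose that $X_\tau\in[0,2]^d$. Suppose also that there are constants $\sigma>0$ and $\kappa\in(0,1)$ such that, for all $n$, all $\tau\ge0$, all coordinates $l$, and all $\lambda\ge0$,

$$E\big[e^{\lambda(g_{\tau,l}-X_{\tau,l})}\,\big|\,\mathcal F_\tau\big]\le e^{\sigma^2\lambda^2/2},\qquad P(X_\tau\ge1\mid\mathcal F_\tau)\ge\kappa.\tag{5}$$

By Hoeffding's lemma, the first condition holds with $\sigma=1/2$ if $E[X_\tau\mid\mathcal F_\tau]\ge g_\tau$ and each coordinate of $X_\tau$ ranges over an interval of length one.

For $\varepsilon>0$ and $a\in[0,1]^d$, let $A_\tau(a)$ be the event that

$$\sum_{k\ge1}w(k+j)X_{\tau-k}\ge(1-W(j))\,a-\varepsilon\qquad\text{for all }j\ge0.$$

It says that the history before $\tau$ contributes almost as much to every later belief as a constant history at $a$ would. Taking $j=0$ gives $\theta_\tau\ge a-\varepsilon$.

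**Theorem 4.1.** *Let $t,t'\in(0,1)$ and $I,J\ge1$. Suppose that points $a=a_0\le\dots\le a_I$ and $0=y_0\le\dots\le y_J=z$ in $[0,1]^d$ satisfy $z\le a_I$ and*

$$G\big(t'a_{i+1}+(1-t')a_i\big)\ge a_{i+1}\qquad(0\le i<I),\tag{6}$$

$$G\big(ty_j+(1-t)z\big)\ge y_{j+1}\qquad(0\le j<J).\tag{7}$$

*Let $0<\varepsilon\le c/6$ satisfy $\max\{t',t+\varepsilon\}\le1-\varepsilon$. Assume (5) and*

$$\sigma^2\log(1/\kappa)\,\limsup_{n\to\infty}\frac{N(t')}{N(t+\varepsilon)}<\frac{\varepsilon^{J+2}}{8dIJ}.\tag{8}$$

*If $A_\tau(a)$ holds in the long run, then so does $A_\tau(z)$.*

The proof is in Appendix A. Condition (6) gives a route from $a$ to $z$ that uses $I\,N(t')$ favorable shocks. Condition (7) says that $J$ rounds of responses restore $z$, as long as a fraction $1-t$ of memory remains there. We show that this makes escape exponentially unlikely in $N(t+\varepsilon)$. If memory is scale free and $t'=t\ge1/2$, the left side of (8) is zero for every $\sigma$ and $\kappa$.

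### 4.2. The Long Run Outcome

**Theorem 4.2.** *Suppose that memory is scale free and $X_\tau\in[0,1]^d$. Let $G$ be a response map, and let $c>0$, $\kappa\in(0,1)$ and $\eta\in[0,1]$. Let $x$ lie in a minimal trap of $G$ at each level of a grid $1=t_0>t_1>\dots>t_K=1/2$ with mesh at most $c/4$.*

*(a) Suppose that $E[X_\tau\mid\mathcal F_\tau]\ge G(\theta_\tau+c+\eta)-\eta$ and $P(X_\tau=1\mid\mathcal F_\tau)\ge\kappa$ for all $n$ and $\tau\ge0$. Then for every $\varepsilon>0$, $\theta_\tau\ge x-\eta-\varepsilon$ in the long run.*

*(b) Suppose that $E[X_\tau\mid\mathcal F_\tau]\le G(\theta_\tau-c-\eta)+\eta$ and $P(X_\tau=0\mid\mathcal F_\tau)\ge\kappa$ for all $n$ and $\tau\ge0$. Then for every $\varepsilon>0$, $\theta_\tau\le x+\eta+\varepsilon$ in the long run.*

A tracing dominant point meets the hypothesis on $x$ for every $c$.

*Proof.* Part (b) is part (a) applied to $1-X_\tau$ and the map $1-G(1-\cdot)$. For (a), replace $X_\tau$ by $X_\tau+\eta$. Then (5) holds with $\sigma=1/2$ for the response map $G'=G(\cdot+c/2)$ and the margin $c/2$. It suffices to show that $A_\tau(x)$ holds in the long run for each sufficiently small $\varepsilon$.

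Let $[z_k,h_k]$ be a minimal $t_k$-trap of $G$ containing $x$. By Lemma 3.1(c), $z_K=x$. Fix $k<K$, and put $t=t_{k+1}$ and $z=z_{k+1}$. Put $a=z_k$ if $k\ge1$ and $a=0$ if $k=0$. In both cases $G(a)\ge a$. We verify (6) and (7) for $G'$ with $t'=t$. Since $A_\tau(0)$ always holds, $K$ applications of Theorem 4.1 then finish the proof.

*Entry.* Let $a_0=a$, and let $a_{i+1}$ be the greatest fixed point of $y\mapsto G'(ty+(1-t)a_i)$. Since $G'(a)\ge a$, this sequence is nondecreasing, and it satisfies (6). It converges, so we can choose $I\ge1$ with $a_I\le a_{I-1}+c/4$. For every $y\in[0,1]^d$,

$$t_ky+(1-t_k)a_I\ \le\ ty+(1-t)a_I+c/4\ \le\ ty+(1-t)a_{I-1}+c/2 .$$

Applying $G$ and comparing greatest fixed points gives $T^+_{t_k}(a_I)\le a_I$. Also $T_{t_k}^+(a)\ge a$. Hence $G$ has a $t_k$-ceiling in $[a,a_I]$.

This ceiling is above $h_k$. For $k\ge1$ this follows from Lemma 3.1(b), and for $k=0$ it holds because $h_0$ is the only $1$-ceiling. Therefore $a_I\ge h_k\ge x\ge z$.

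*Escape.* Let $y_0=0$ and $y_{j+1}=z\wedge G'(ty_j+(1-t)z)$, where $\wedge$ is the coordinatewise minimum. This sequence satisfies (7) and increases to a limit $\bar y\le z$. Put $y'=G(t\bar y+(1-t)z)$, so that $y'\le G(z)=z$.

For large $j$ we have $y_j\ge\bar y-c/2$, and hence $y'\le y_{j+1}\le\bar y$. The inequality $y'\le\bar y$ implies $z=T_t^-(z)\le\bar y$. So $\bar y=z$ and $y'=z$, and $y_J=z$ for some finite $J\ge1$. ∎

## 5. STOCHASTIC STABILITY IN FICTITIOUS PLAY

### 5.1. Noise Independent Selection

**Theorem 5.1.** *Let $u$ be a supermodular game.*

*(a) The game $u^r$ is regular for all but at most $\sum_im_i$ values of $r$.*

*(b) If $u$ is regular and memory is scale free, the tracing dominant equilibrium of $u$ is noise independent.*

*Proof.* Statement (a) does not involve memory, so we may take memory to be scale free throughout. Let $r>0$, and let $x^-$ and $x^+$ be tracing dominant for $B_{-r}$ and $B_r$. Take any $\eta$-accurate rule for $u$ with $\eta<1/4$ and $(1+2\Lambda)\eta<r$. Let $X_\tau$ be the vector representing $s_\tau$.

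By (4), with conditional probability at least $1-\eta$,

$$B_{-r}(\theta_\tau+2\eta)\le s_\tau\le B_r(\theta_\tau-2\eta).\tag{9}$$

So Theorem 4.2(a) applies to $B_{-r}$, and Theorem 4.2(b) applies to $B_r$, both with $c=\eta$. In the long run,

$$x^--2\eta\le\theta_\tau\le x^++2\eta.\tag{10}$$

For (b), choose $r$ so small that $x^-$ and $x^+$ both equal the tracing dominant equilibrium $s^*$. This profile is a fixed point of $B_{-r}$ and of $B_r$. So (9) and (10) together imply $s_\tau=s^*$. The probability that $s_\tau\ne s^*$ is therefore at most $\eta$ plus the probability that (10) fails. This proves (b).

For (a), note that $\eta$-accurate rules exist and that $x^\pm$ are vectors of zeros and ones. Hence (10) implies $x^-\le x^+$. Apply this to every tilt of $u$. Whenever $r<r'$, each tracing dominant point of $B_r$ is then below each tracing dominant point of $B_{r'}$.

Let $f(r)$ be the least value of $\sum_is_i$ over the tracing dominant points of $B_r$. This function is nondecreasing with values in $\{0,\dots,\sum_im_i\}$. It is thus locally constant except at no more than $\sum_im_i$ points. Comparable profiles with equal sums are equal. So on an open interval where $f$ is constant, all tracing dominant points coincide. ∎

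The theorem is consistent with Bergin and Lipman (1996), because the length of memory that is required depends on $\kappa$. The next result shows that taking the memory limit first does not by itself give noise independence.

### 5.2. Scale-Free Memory Is Necessary

**Theorem 5.2.** *Under Assumption 2.1, the following are equivalent.*

*(i) Memory is scale free.*

*(ii) Every regular supermodular game has a noise independent equilibrium.*

*(iii) Every 2×2 coordination game with $q_1+q_2\ne1$ has a noise independent equilibrium.*

*With exponential weights or a moving window, no 2×2 coordination game has one. In that case, for all small $\eta$, each of the two strict equilibria is selected by some $\eta$-accurate stochastic fictitious play.*

*Proof.* Theorem 5.1 gives (i)⇒(ii), and Example 3.1 gives (ii)⇒(iii).

Suppose now that $0<t<t'<1$ and that $N(t')/N(t)$ is bounded along a subsequence. Consider a coordination game with $q_1\le q_2$ and

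$$t<q_2<t',\qquad t<1-q_1<t'.\tag{11}$$

We show that, for all small $\eta$, each strict equilibrium is selected along this subsequence by some $\eta$-accurate rule.

This proves the remaining claims. If (i) fails, such a pair $t,t'$ exists with $t\ge1/2$. We may then choose $q_2$ and $1-q_1$ to be distinct points of $(t,t')$, so (iii) fails. With exponential weights or a moving window, every ratio $N(t')/N(t)$ is bounded along the whole sequence, and every coordination game satisfies (11) for some $t,t'$.

Rescaling payoffs only rescales the accuracy of a rule, so we take player $i$'s gain from action 1 to be $p_j-q_i$. Choose $c>0$ with $q_1+3c\le1-t$ and $q_2+3c\le t'$, and let $\eta\le c$. Give each player an independent shock to the payoff of action 0. Let its distribution function $F$ be continuous and strictly increasing, with

$$F(-1)=\eta/4,\qquad F(-\eta)=\eta/2,\qquad 1-F(\eta)=\beta\le\eta/2 .$$

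Player $i$ chooses action 1 with probability $F(p_j-q_i)$, so the rule is $\eta$-accurate. The profile $(1,1)$ always has probability at least $\kappa=(\eta/4)^2$, whatever the value of $\beta$.

We apply Theorem 4.1 with $d=2$, $X_\tau=(s_{\tau,1},s_{\tau,2})+c$, and $G_i(\theta)=\mathbf 1\{\theta_j\ge q_i+3c\}$ for $j\ne i$. Condition (6) holds with $a_0=(0,0)$ and $a_1=(1,1)$. Condition (7) holds with $y_0=(0,0)$, $y_1=(1,0)$ and $y_2=z=(1,1)$. Fix an admissible $\varepsilon$, and then choose $\sigma$ so small that (8) holds along the subsequence.

It remains to arrange the first condition in (5). Since $\theta_\tau=(p_1,p_2)+c$, the event $g_{\tau,i}=1$ implies $p_j-q_i\ge c\ge\eta$. Player $i$ then chooses action 1 with probability at least $1-\beta$. Hence in all cases

$$E\big[e^{\lambda(g_{\tau,i}-X_{\tau,i})}\mid\mathcal F_\tau\big]\le e^{-\lambda c}\big(1+\beta(e^\lambda-1)\big).$$

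Take $\beta\le ce^{-2/\sigma^2}$. For $\lambda\le2/\sigma^2$ the right side is at most $\exp(-\lambda c+\beta\lambda e^\lambda)\le1$. For larger $\lambda$ it is at most $e^\lambda\le e^{\sigma^2\lambda^2/2}$. So (5) holds.

Theorem 4.1 now gives $p_1,p_2\ge1-c-\varepsilon$ in the long run along the subsequence. At such beliefs both gains exceed $c\ge\eta$, so $(1,1)$ is selected. Condition (11) is preserved when we exchange the names of the two actions and of the two players. Another shock distribution therefore selects $(0,0)$. ∎

These shocks treat the two actions asymmetrically. The theorem thus does not conflict with the risk dominance result of Williams (2018), in which shocks are identically distributed across actions.

### 5.3. Shocks of Any Size

Consider stochastic fictitious play in $u^r$ with a fixed shock distribution. Assume that the shock vectors are independent across players, and that each has an everywhere positive density on $\mathbb R^{S_i}$. Let $Q_r(\theta)$ be the vector representing the distribution of the profile chosen at $\theta$. The fixed points of $Q_r$ are the quantal response equilibria.

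**Theorem 5.3.** *Let $u$ be supermodular and let memory be scale free. For all but countably many $r$, there is a fixed point $\theta^*(r)$ of $Q_r$ such that, for every $\varepsilon>0$, $|\theta_\tau-\theta^*(r)|\le\varepsilon$ in the long run. For these $r$, if $Q_r$ has finitely many fixed points, then $\theta^*(r)$ is its unique tracing dominant point.*

*Proof.* The argument for (3) applies to each realization of the shocks. So $Q_r$ is a response map and satisfies (3). It is continuous, because ties have probability zero. For each $r$, the probabilities of the highest and lowest profiles are bounded away from zero.

For the process in $u^r$ and a coordinate $l$, let $\underline\theta_l(r)$ be the supremum of the numbers $b$ such that $\theta_{\tau,l}\ge b$ in the long run. Define $\overline\theta_l(r)$ symmetrically. Then $\underline\theta(r)\le\overline\theta(r)$.

Given $r$ and $\gamma>0$, put $c=\gamma/\Lambda$. By (3),

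$$Q_{r+\gamma}(\theta)\ge Q_r(\theta+c),\qquad Q_{r-\gamma}(\theta)\le Q_r(\theta-c).$$

Lemma 3.1(d) supplies a point $x$ as in Theorem 4.2 for $G=Q_r$. That theorem, with $\eta=0$, gives

$$\overline\theta(r-\gamma)\le x\le\underline\theta(r+\gamma).\tag{12}$$

Thus $\underline\theta(r)\le\overline\theta(r)\le\underline\theta(r')$ whenever $r<r'$. The nondecreasing function $\underline\theta$ is continuous outside a countable set. At a continuity point, $\underline\theta(r)=\overline\theta(r)$, and we call this value $\theta^*(r)$.

We have $E\theta_\tau=\sum_kw(k)EX_{\tau-k}$, and $EX_\tau=EQ_r(\theta_\tau)$ for $\tau\ge0$. Letting $\tau\to\infty$ and then $n\to\infty$ gives $\theta^*(r)=Q_r(\theta^*(r))$.

Finally, a tracing dominant point of $Q_r$ can serve as $x$ in (12) for every $\gamma$, so it equals $\theta^*(r)$. One exists when $Q_r$ has finitely many fixed points, by Lemma 3.1(d). ∎

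This is the fixed-noise limit of Williams (2018). Under the conditions of the theorem, the static equation (2) takes the place of his control problems.

### 5.4. Games without Complementarities

In an arbitrary finite game, call $s^*$ *iterated strictly 1/2-dominant* if there are sets $S=Y_0\supset Y_1\supset\dots\supset Y_K=\{s^*\}$ with the following property. Whenever $\mu(Y_{k-1})=1$ and $\mu(Y_k)\ge1/2$, every profile of best replies to $\mu$ lies in $Y_k$. This is a version of the notion studied by Tercieux (2006) and Oyama, Sandholm, and Tercieux (2015).

**Theorem 5.4.** *If memory is scale free, an iterated strictly 1/2-dominant equilibrium of any finite game is noise independent.*

*Proof.* By compactness there is $\gamma\in(0,1)$ such that every profile of $\gamma$-best replies to $\mu$ lies in $Y_k$ whenever $\mu(Y_{k-1})\ge1-\gamma$ and $\mu(Y_k)\ge1/2-\gamma$. Take an $\eta$-accurate rule with $\eta\le\gamma/2$. For $k=1,\dots,K$, put

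$$X_{\tau,k}=\mathbf 1\{s_\tau\in Y_k\}+\eta,\qquad G_k(\theta)=\mathbf 1\{\theta_{k-1}\ge1,\ \theta_k\ge1/2\},$$

where the condition on $\theta_{k-1}$ is omitted for $k=1$. Then (5) holds with $c=\eta$ and $\sigma=1/2$.

Let $a_k=y_k$ be the vector with $k$ leading ones and zeros elsewhere. Conditions (6) and (7) hold with $t=t'=1/2$ and $z=1$. Theorem 4.1 gives $\mu_\tau(s^*)\ge1-2\eta$ in the long run. At such beliefs, $s^*$ is the only profile of $\eta$-best replies. ∎

**Example 5.1.** Young's (1993) symmetric game has actions $1,2,3$ and payoff rows $(6,0,0)$, $(5,7,5)$ and $(0,5,8)$. If the opponent plays action 1 with probability at most $1/2$, action 2 is strictly better than action 1. If he never plays action 1 and plays action 3 with probability at least $1/2$, action 3 is strictly best. So Theorem 5.4 applies with $Y_1=\{2,3\}^2$ and $Y_2=\{(3,3)\}$.

Young's process selects $(2,2)$. Williams (2018) finds $(3,3)$ numerically for normal and logit shocks. With scale-free memory, every sufficiently accurate rule selects $(3,3)$.

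## 6. CONCLUSION

Within the class of long memories with nonincreasing weights, stochastic stability in all regular supermodular games is independent of the noise exactly when memory is scale free. The selected equilibrium is then determined by the linear tracing games. The tracing parameter, which Harsanyi introduced to describe players' reasoning, appears here as the share of memory occupied by a recent departure from convention.

The results concern the long run, and the bounds on waiting times in the proof grow very quickly with memory. Outside supermodular games we have given only a sufficient condition for noise independence. Theorems 4.1 and 4.2 make no reference to games, so they also apply to other learning models with monotone responses that meet their hypotheses.

## APPENDIX A: PROOF OF THEOREM 4.1

Throughout, $n$ is large, and $\tau$ is so large that all dates at which we use (5) are nonnegative. Put

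$$M=N(1-\varepsilon/2),\qquad L'=N(t'),\qquad L=N(t+\varepsilon),\qquad H=(J+2)M,\qquad H'=H+2M .$$

Then $L,L'\le M$. Let $\delta=\varepsilon^J/J$ and $\zeta_\tau=g_\tau-X_\tau$.

Iterating (5) and optimizing in Markov's inequality gives the usual martingale bound. For deterministic, finitely supported coefficients $v_\rho\ge0$, any coordinate $l$, and any $\beta>0$,

$$P\Big(\sum_{\rho\ge\tau}v_\rho\zeta_{\rho,l}>\beta\ \Big|\ \mathcal F_\tau\Big)\le\exp\Big(-\frac{\beta^2}{2\sigma^2\sum_\rho v_\rho^2}\Big).\tag{A.1}$$

### A.1. Calm Intervals

Call an interval of dates *calm* if, for every subinterval $[\rho_1,\rho_2]$ and every $\nu$ with $\rho_2<\nu\le\rho_2+M$,

$$\sum_{\rho=\rho_1}^{\rho_2}w(\nu-\rho)\zeta_\rho\le\varepsilon/2 .$$

Take an interval of length at most $H'$, and condition on the past before it. By (A.1), it fails to be calm with probability at most

$$d(H')^2M\exp\big(-\varepsilon^2/(8\sigma^2\|w\|^2)\big).$$

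This tends to zero by Assumption 2.1.

We use the following fact twice:

$$\text{if }[\tau-M,\tau)\text{ is calm and }g\ge b\text{ on it, where }b\in[0,1]^d,\text{ then }A_\tau(b)\text{ holds.}\tag{A.2}$$

For $j\ge M$ the inequality defining $A_\tau(b)$ is trivial, since $1-W(j)\le\varepsilon/2$. For $j<M$, its left side is at least

$$(W(M+j)-W(j))\,b-\varepsilon/2\ \ge\ (1-W(j))\,b-\varepsilon.$$

### A.2. Escape Requires Many Adverse Shocks

For $0\le j\le J$, let $e_j(\nu)=0$ if $g_\nu\ge y_j$, and let $e_j(\nu)=1$ otherwise. Note that $e_0\equiv0$. Put

$$E_j(\nu)=\sum_{k\le M}w(k)e_j(\nu-k),\qquad D_\nu=\sum_{k\le M}w(k)\zeta_{\nu-k}.$$

Call a date $\nu$ *bad* if some coordinate of $D_\nu$ exceeds $\varepsilon$, and let $\xi(\nu)$ be the indicator of this event. Call $\nu$ *guarded* if $E_J(\nu)\le t+3\varepsilon$. Let $C_\tau\in\mathcal F_\tau$ be the event that every date in $[\tau-H,\tau)$ is guarded. A *window* is an interval of $L$ dates.

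**Lemma A.1.** *Suppose that $C_\tau$ holds.*

*(a) If each window in $[\tau-H,\tau)$ has at most $\delta L$ bad dates, then $C_{\tau+1}$ holds.*

*(b) If $[\tau-H,\tau)$ has no bad dates, then $g\ge z$ on $[\tau-2M,\tau)$.*

*Proof.* Since $0\le y_j\le z\le1$, at every date we have $g\ge z-e_J(z-y_j)-e_j$. If $\nu$ is not bad, it follows that

$$\theta_\nu\ \ge\ \sum_{k\le M}w(k)g_{\nu-k}-\varepsilon\ \ge\ z-E_J(\nu)(z-y_j)-E_j(\nu)-2\varepsilon .$$

If in addition $\nu$ is guarded and $E_j(\nu)\le\varepsilon$, then $\theta_\nu\ge ty_j+(1-t)z-6\varepsilon$. For $j<J$, (7) and $6\varepsilon\le c$ then give $g_\nu\ge y_{j+1}$. So at every guarded date,

$$e_{j+1}(\nu)\le\xi(\nu)+E_j(\nu)/\varepsilon\qquad(0\le j<J).\tag{A.3}$$

Assume the hypothesis of (a). Define $\delta_0=0$ and $\delta_{j+1}=\delta+\delta_j/\varepsilon$. We claim that $e_j$ sums to at most $\delta_jL$ on every window in $[\tau-H+jM,\tau)$.

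This is clear for $j=0$. A window in $[\tau-H+(j+1)M,\tau)$, shifted back by at most $M$, lies in $[\tau-H+jM,\tau)$. By induction, $E_j$ sums to at most $\delta_jL$ on it. Summing (A.3) over the window proves the claim for $j+1$.

The same induction with zero in place of $\delta$ proves (b).

For (a), we have $\delta_J\le J\delta\varepsilon^{1-J}=\varepsilon$. Hence $e_J$ sums to at most $\varepsilon L$ on every window in $[\tau-2M,\tau)$. Group the lags beyond $L$ into blocks $(iL,(i+1)L]$. Since $w$ is nonincreasing,

$$E_J(\tau)\ \le\ W(L)+\sum_{i\ge1,\ iL<M}\varepsilon L\,w(iL)\ \le\ W(L)+\varepsilon .$$

Finally, $W(L)\le t+\varepsilon+w(1)\le t+2\varepsilon$ for large $n$. So $\tau$ is guarded. ∎

**Lemma A.2.** *Uniformly over windows, the probability that a window has more than $\delta L$ bad dates is at most*

$$\exp\Big(-\frac{\varepsilon^2\delta L}{8d\sigma^2}+o(L)\Big).$$

*Proof.* Each coordinate of $\zeta$ is at most 2 in absolute value, and $w$ is nonincreasing. So each coordinate of $D_\nu$ changes by at most $4w(1)$ from one date to the next. Partition the window into $\lceil L/b\rceil$ intervals of length at most $b=\lfloor\varepsilon/(8w(1))\rfloor$, and note that $b\to\infty$. On each of these intervals, each coordinate of $D_\nu$ varies by at most $\varepsilon/2$.

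Suppose that there are more than $\delta L$ bad dates. Then some coordinate $l$ exceeds $\varepsilon$ at more than $\delta L/d$ dates. Let $V$ be the union of the intervals that contain those dates. Then $|V|>\delta L/d$ and

$$\sum_{\nu\in V}D_{\nu,l}>\varepsilon|V|/2.$$

For a fixed set $V$, this sum equals $\sum_\rho v_\rho\zeta_{\rho,l}$ with deterministic coefficients satisfying $0\le v_\rho\le1$ and $\sum_\rho v_\rho\le|V|$. By (A.1), it exceeds $\varepsilon|V|/2$ with probability at most $\exp(-\varepsilon^2|V|/(8\sigma^2))$. There are at most $d\,2^{\lceil L/b\rceil}=e^{o(L)}$ choices of $l$ and $V$, and a union bound finishes the proof. ∎

Put $R=IH'$. By (1), the interval $[\tau-H,\tau+R)$ contains $O(M)=e^{o(L)}$ windows. Repeated use of Lemma A.1(a), together with Lemma A.2, gives uniformly in $\tau$

$$P(C_\tau\cap C_{\tau+R}^c)\ \le\ p_{\rm out}:=\exp\Big(-\frac{\varepsilon^2\delta L}{8d\sigma^2}+o(L)\Big).\tag{A.4}$$

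### A.3. Entry

Suppose that $A_\tau(a_i)$ holds, with $i<I$. Consider the event that $X\ge1$ throughout $[\tau,\tau+L')$ and that $[\tau+L',\tau+H')$ is calm. By (5) and Section A.1, its probability given $\mathcal F_\tau$ is at least $\kappa^{L'}/2$.

On this event, $g_\nu\ge a_{i+1}$ for all $\nu\in[\tau+L',\tau+H')$. We prove this by induction on $\nu$. Put $j=\nu-\tau$. The dates before $\tau$ contribute at least $(1-W(j))a_i-\varepsilon$ to $\theta_\nu$. The later dates contribute at least $W(j)a_{i+1}-\varepsilon/2$, by the initial run of $X\ge1$, the induction hypothesis, and calmness. Since $W(j)\ge t'$ and $a_{i+1}\ge a_i$,

$$\theta_\nu+c\ge t'a_{i+1}+(1-t')a_i .$$

Condition (6) then gives $g_\nu\ge a_{i+1}$.

So $g\ge a_{i+1}$ on the last $H'-L'\ge H+M$ dates before $\tau+H'$. By (A.2), $A_{\tau+H'}(a_{i+1})$ holds.

Repeat this for $i=0,\dots,I-1$. In the last round, $g\ge a_I\ge z$ on the $H+M$ dates before $\tau+R$, which implies $C_{\tau+R}$. Therefore

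$$P(C_{\tau+R}\mid\mathcal F_\tau)\ \ge\ p_{\rm in}:=(\kappa^{L'}/2)^I\qquad\text{on }A_\tau(a).\tag{A.5}$$

### A.4. Balancing Entry and Escape

Let $f(\tau)=P(C_\tau^c)$. By (A.4) and (A.5),

$$\begin{aligned}f(\tau+R)&\le f(\tau)+p_{\rm out}-p_{\rm in}\,P\big(C_\tau^c\cap A_\tau(a)\big)\\&\le(1-p_{\rm in})f(\tau)+p_{\rm out}+p_{\rm in}\,P\big(A_\tau(a)^c\big).\end{aligned}$$

Hence

$$\limsup_{\tau\to\infty}f(\tau)\le\frac{p_{\rm out}}{p_{\rm in}}+\limsup_{\tau\to\infty}P\big(A_\tau(a)^c\big).$$

The second term tends to zero with $n$ by hypothesis. For the first, (8) gives

$$\log\frac{p_{\rm out}}{p_{\rm in}}=IL'\log\frac1\kappa-\frac{\varepsilon^{J+2}L}{8dJ\sigma^2}+o(L)\ \longrightarrow\ -\infty .$$

So $C_\tau$ holds in the long run.

The interval $[\tau-H-M,\tau)$ is also calm in the long run. When it is calm, $[\tau-H,\tau)$ has no bad dates. Lemma A.1(b) and (A.2) then show that $A_\tau(z)$ holds in the long run. ∎
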